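# Genealogical Searching Without Contraction

Claude

*Autonomous unpublished manuscript*

***Abstract*— A genealogical search estimates the present state of a dynamical system from noisy records of its past. Its *depth* measures how far back it must go. We determine the worst-case depth when the dynamics is nonlinear and merely nonexpansive in some norm on $\mathbb{R}^d$. Up to polylogarithmic factors in $d$, reaching error $\rho$ under unit noise takes $4^{\sqrt{\log_2 d}}/\rho^2$ records. This many suffice in every norm and, for small $\rho$, a single dynamic programming operator requires them in the sup norm. When the maps are known only to within a small $\eta$, the worst-case error below which no depth suffices is $2^{\sqrt{(2/3)\log_2 d}}\,\eta^{1/3}$, again up to polylogarithmic factors.**

## I. INTRODUCTION

Let $(a_k)_{k\ge0}$ be a signal in $\mathbb{R}^d$ that obeys $a_k=g_k(a_{k+1})$, so that larger indices lie further in the past. We are given a noisy record $\bar a_k$ of each state and a model $\bar g_k$ of each map. Chazelle and Karntikoon [5] call the task of recovering $a_0$ a *genealogical search (GS)*. They carry it out with the recursion

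$$\hat a_k=q_k\,\bar g_k(\hat a_{k+1})+(1-q_k)\,\bar a_k,\tag{1}$$

where $q_k\in[0,1]$ and $q_t=0$. The *depth* $\mathbb{D}_\rho$ is the least $t$ that brings the error down to $\rho$.

They describe the contractivity of the maps as optional. Indeed, they show that for scalar affine maps the law of large numbers is enough. Their depth bounds in higher dimension, however, concern affine maps that contract strictly. What does it cost to give up contraction when the maps are nonlinear and the dimension is large? We assume only that the models $\bar g_k$ are *nonexpansive* (1-Lipschitz) in some norm, and we allow any estimator. Throughout, $\log$ is to base 2.

1) Weighted averaging: There is no cost in the Euclidean norm, nor for affine maps in the sup norm. For nonlinear maps in the sup norm, recursion (1) can fail for every choice of weights (Section II).

2) Arbitrary norms: A different estimator always succeeds. At noise level $\sigma$, its depth is $4^{\sqrt{\log d}}(\sigma/\rho)^2$, up to a polylogarithmic factor in $d$. The overhead is thus smaller than any power of $d$. We also bound the model error under which the search remains feasible (Section III).

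3) Dynamic programming: Both bounds are tight up to polylogarithmic factors, even for time-invariant min-max operators under standard Gaussian noise. The overhead is thus larger than any power of $\log d$ (Section IV).

### Discussion

The closest work is [5], from which we take the notions of depth and infeasibility. Lalley and Nobel [12] and McGoff and Nobel [14] study when deterministic dynamics can be separated from observation noise in the limit of many records. The usual quantitative approach, least squares over a net of initial states, leads to a depth roughly linear in $d$. We know of no earlier upper bound of the form $d^{o(1)}$ for general norms, and of no superlogarithmic lower bound in the sup norm.

Noise and nonexpansive maps also meet in stochastic fixed-point iteration [3], [4], [8], where a polylogarithmic dependence on $d$ is attainable in the sup norm [8]. There, an algorithm may query the same point many times. A lineage offers one record per state, and our lower bound exploits this.

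Several of our tools are borrowed. Rate-distortion theory has long been used to bound filtering errors from below [20]. Our upper bound is closer to Russo and Van Roy [17], who charge the information gained about an approximate target to a rate-distortion budget. The new step is Lemma 3.2, which links the budgets at two different scales. The lower bound combines moment matching [13], soft covering [11], [19] in the spirit of privacy amplification [2], and McShane's extension formula [15]. What is new there is a hierarchy in which each scale encrypts the one above it. The cube root of the model error is familiar from learning under drift [1]; our contribution is the factor in front of it.

## II. WEIGHTED AVERAGING

### A. The Model

Fix $d\ge2$, a norm $\|\cdot\|$ on $\mathbb{R}^d$, and known nonexpansive maps $\bar g_k:\mathbb{R}^d\to\mathbb{R}^d$. The true maps differ from these by at most $\eta\ge0$ at every point. The signal is therefore an *$\eta$-orbit*:

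$$\|a_k-\bar g_k(a_{k+1})\|\le\eta\qquad(k\ge0).\tag{2}$$

Conversely, every $\eta$-orbit is an exact orbit of translates of the $\bar g_k$ by vectors of norm at most $\eta$. To *transport* a point from time $k$ to time $l\le k$ is to apply $\bar g_{k-1},\dots,\bar g_l$ in that order. This increases its distance to the signal by at most $(k-l)\eta$.

The records are $\bar a_k=a_k+\nu_k$, where the $\nu_k$ are independent with known distributions. The noise has *level* $\sigma$ if, for all $k$ and $n$, the mean of $n$ independent copies of $\nu_k$ has expected norm at most $\sigma/\sqrt n$. For centered Gaussian noise, this just says that $\mathbb{E}\|\nu_k\|\le\sigma$. In the sup norm, $\mathcal N(0,\mathbb I)$ has level $\sqrt{2\ln 2d}$.

The depth $\mathbb{D}_\rho$ is the least $t$ for which some estimator $\hat a_0$, possibly randomized and based on $\bar a_0,\dots,\bar a_t$, satisfies

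$$\mathbb{P}\big[\|\hat a_0-a_0\|\le\rho\big]\ge 2/3$$

for every $\eta$-orbit. If there is no such $t$, then $\mathbb{D}_\rho=\infty$ and the search is *infeasible*. Our $\rho$ bounds a distance, whereas the scalar results of [5] use it to bound a variance.

### B. When Does Averaging Work?

Write $\operatorname{top}(x)=\max_i x_i$. Let $m_d\sim\sqrt{2\ln d}$ be the mean of $\operatorname{top}(\nu)$ for $\nu\sim\mathcal N(0,\mathbb I)$.

**Proposition 2.1.** *Let $\eta=0$ and $\delta_k=\hat a_k-a_k$, with $\hat a_k$ given by (1). In (i) and (ii), set $q_k=(t-k)/(t-k+1)$.*

*(i) In the Euclidean norm, if the noise is centered and $\mathbb{E}\|\nu_k\|^2\le\sigma^2$, then $\mathbb{E}\|\delta_0\|^2\le\sigma^2/(t+1)$.*

*(ii) In the sup norm, for affine maps and standard Gaussian noise, $\mathbb{E}\|\delta_0\|\le\sqrt{2\ln(2d)/(t+1)}$.*

*(iii) In the sup norm, for $\bar g_k(x)=\operatorname{top}(x)\mathbf 1$, the zero signal and standard Gaussian noise, $\mathbb{P}[\|\delta_0\|\ge m_d-1]\ge1/2$ for every $t$ and every fixed choice of weights.*

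*Proof.* In case (i), independence gives $\mathbb{E}\|\delta_k\|^2\le q_k^2\,\mathbb{E}\|\delta_{k+1}\|^2+(1-q_k)^2\sigma^2$, and the claim follows by induction.

In case (ii), $\delta_0$ is the mean of $t+1$ vectors $M_k\nu_k$, where the rows of the matrices $M_k$ have $\ell_1$-norm at most 1. Each coordinate is a centered Gaussian of variance at most $1/(t+1)$.

In case (iii), $\operatorname{top}(\hat a_k)=q_k\operatorname{top}(\hat a_{k+1})+(1-q_k)\operatorname{top}(\nu_k)$. Hence $\operatorname{top}(\hat a_0)$ is a convex combination of the variables $\operatorname{top}(\nu_k)$. It has mean $m_d$ and, by the Gaussian Poincaré inequality, variance at most 1. Cantelli's inequality completes the proof. □

Case (iii) is the overestimation bias known from reinforcement learning [18]. It shows that (1) may gain almost nothing from an unlimited history.

## III. ARBITRARY NORMS

### A. Bounding the Lineage Depth

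**Theorem 3.1.** *There is an absolute constant $C$ such that, for every norm on $\mathbb{R}^d$, all nonexpansive maps $\bar g_k$, all noise of level $\sigma$, and all $0<\rho\le\sigma$:*

*(i) If $\eta=0$, then*
$$\mathbb{D}_\rho\le C(\log d)^{3/2}\;4^{\sqrt{\log d}}\;(\sigma/\rho)^2 .$$

*(ii) If $\eta>0$, then $\mathbb{D}_\rho$ is finite whenever*
$$\rho\ge C(\log d)^{1/2}\;2^{\sqrt{(2/3)\log d}}\;(\sigma^2\eta)^{1/3}.$$

We first place a prior on the signal and track how much information is still missing at each scale. We then remove the prior. Information is measured in nats, and we use its standard properties [6] freely.

### B. Trading Accuracy for Information

Consider a window of consecutive times, relabeled $T,\dots,0$. Let $\theta=(a_T,\dots,a_0)$ be a random sequence that satisfies (2), takes finitely many values, and is independent of the noise. Let $F_k=(\bar a_T,\dots,\bar a_{k+1})$ denote the records of the window that precede time $k$.

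A *hint* at time $k$ is a random vector $Z\in\mathbb{R}^d$ such that $(\nu_k,\dots,\nu_0)$ is independent of $(\theta,F_k,Z)$. It may depend on the signal, but not on the noise still to come. Define

$$R_k(r)=\inf\big\{I(\theta;Z\mid F_k):\ Z\text{ is a hint at time }k,\ \ \mathbb{E}\|Z-a_k\|\le r\big\}.$$

This function is nonincreasing in $r$. The next lemma shows that waiting divides it by a large factor, at the price of roughly doubling $r$.

**Lemma 3.2.** *For all integers $n\ge1$ and $1\le L\le k\le T$,*
$$R_{k-L}\Big(2r+\frac{\sigma}{\sqrt n}+2L\eta\Big)\le\frac nL\,R_k(r).$$

*Proof.* Let $Z$ be a hint at time $k$ with $\mathbb{E}\|Z-a_k\|\le r$. Given $(\theta,F_k)$, it is independent of $\bar a_k,\dots,\bar a_{k-L+1}$. By the chain rule and data processing,

$$\sum_{l=k-L+1}^{k}I(Z;\bar a_l\mid F_l)\le I(\theta;Z\mid F_k).$$

Fix an index $l$ whose term is at most $I(\theta;Z\mid F_k)/L$.

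We now simulate $n$ replicas of the record at time $l$. Using fresh randomness, draw $X_1,\dots,X_n$ independently from the conditional law of $a_l$ given $(Z,F_l)$. Let $Y_i=X_i+\xi_i$, where the $\xi_i$ are fresh independent copies of $\nu_l$, and let $W=\frac1n\sum_iY_i$.

Since $\nu_l$ is independent of $(\theta,Z,F_l)$, each tuple $(Z,F_l,X_i,Y_i)$ is distributed like $(Z,F_l,a_l,\bar a_l)$. Given $(Z,F_l)$, the variables $\theta,Y_1,\dots,Y_n$ are independent. Therefore

$$I(\theta;W\mid F_l)\le I(Z;Y_1,\dots,Y_n\mid F_l)\le n\,I(Z;\bar a_l\mid F_l)\le\frac nL\,I(\theta;Z\mid F_k).\tag{3}$$

Let $Z'$ be the transport of $Z$ to time $l$. Then $\mathbb{E}\|X_i-Z'\|=\mathbb{E}\|a_l-Z'\|\le r+(k-l)\eta$, so that

$$\mathbb{E}\|W-a_l\|\le 2r+2(k-l)\eta+\sigma/\sqrt n .$$

The transport $W'$ of $W$ to time $k-L$ is thus a hint with expected error at most $2r+\sigma/\sqrt n+2L\eta$. Finally, $W$ is independent of $F_{k-L}$ given $(\theta,F_l)$. Hence

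$$I(\theta;W'\mid F_{k-L})\le I(\theta,F_{k-L};W\mid F_l)=I(\theta;W\mid F_l),$$

and the lemma follows from (3). □

**Lemma 3.3.** *If $a_T$ always lies within distance $h$ of a fixed point $x$, then $R_T(r)\le d\ln(1+h/r)$.*

*Proof.* Let $p_r(y)=e^{-d\|y\|/r}/(\kappa r^d)$, where the normalizing constant $\kappa$ does not depend on $r$. An independent vector $U$ with this density has $\mathbb{E}\|U\|=r$ and differential entropy $d+\ln(\kappa r^d)$.

Set $Z=a_T+U$, so that $\mathbb{E}\|Z-x\|\le r+h$. By Gibbs' inequality against $p_{r+h}(\cdot-x)$, the entropy of $Z$ is at most $d+\ln(\kappa(r+h)^d)$. The difference between the entropies of $Z$ and $U$ is $I(\theta;Z)$. □

### C. Removing the Prior

We may assume that each $\nu_k$ has a density. Indeed, the estimator can add to each record an independent nondegenerate centered Gaussian of expected norm $\sigma$, which at most doubles the noise level.

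We prove both parts of the theorem together. Set $b=4$ for part (i) and $b=8$ for part (ii), and let

$$J=\big\lceil\sqrt{2\log_b d}\,\big\rceil,\qquad \Lambda=\begin{cases}J^3\,4^J&\text{if }b=4,\\ J^2\,8^J&\text{if }b=8.\end{cases}$$

**Lemma 3.4.** *Let $0<r\le2\sigma$. Assume that $\eta=0$ if $b=4$, and that $\eta\le c_1r^3/(\sigma^2J^38^J)$ if $b=8$, for a small absolute constant $c_1>0$. There is an integer $T=O(\Lambda\sigma^2/r^2)$ with the following property. For any window $T,\dots,0$ and any point $x$, some estimator based on $F_0$, with values in $\mathbb{Q}^d$, is within $r$ of $a_0$ with probability at least $3/4$ whenever $\|a_T-x\|\le13r$.*

*Proof.* Let $K$ be the compact set of sequences $(a_T,\dots,a_0)$ that satisfy (2) and $\|a_T-x\|\le13r$, with $T$ defined below. Suppose first that $\theta$ has a known, finitely supported prior on $K$. Set $A=10^4$ and

$$r_j=\frac{r}{60\cdot2^J}\Big(2+\frac2J\Big)^j,\qquad N=\Big(\frac{\sigma J}{r_0}\Big)^2,\qquad n_j=\lceil N4^{-j}\rceil,\qquad L_j=A\,b^j n_j .$$

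Let $T=\sum_{0\le j<J}L_j$. Since $N\ge4^J$, we have $L_j\le2AN(b/4)^j$, which gives the stated bound on $T$. Note also that $r_J\le r/20$.

By construction, $\sigma/\sqrt{n_j}\le2^jr_0/J\le r_j/J$. We also have $2L_j\eta\le r_j/J$. This is trivial if $b=4$. If $b=8$, it holds as soon as $\eta\le r_0^3/(4A\sigma^2J^3)$, which is our assumption for a suitable $c_1$.

Lemma 3.2 therefore takes us from scale $r_j$ to scale $r_{j+1}$ in $L_j$ steps, while dividing the information by $Ab^j$. Starting from Lemma 3.3 and using $b^{J^2/2}\ge d$, we find that

$$R_0(r/20)\le\frac{d\,\ln(1+780\cdot2^J)}{A^J\,b^{J(J-1)/2}}\le 8J\Big(\frac3A\Big)^J<\frac1{200}.$$

Pick a hint $Z$ with $\mathbb{E}\|Z-a_0\|\le r/20$ and $I(\theta;Z\mid F_0)\le1/200$. The estimator draws $\tilde Z$ from the conditional law of $Z$ given $F_0$. By Pinsker's inequality, $(\theta,F_0,\tilde Z)$ and $(\theta,F_0,Z)$ are within total variation $1/20$. By Markov's inequality,

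$$\mathbb{P}\big[\|\tilde Z-a_0\|>r/2\big]\le\tfrac1{10}+\tfrac1{20}=\tfrac3{20}.\tag{4}$$

Because the noise has a density, the law of $F_0$ depends continuously on the signal in total variation. So $K$ has a finite subset $\Theta$ in which every member of $K$ has a neighbor whose endpoint $a_0$ is within $r/4$ and whose records are within total variation $1/20$.

The vectors of failure probabilities of randomized estimators form a convex subset of $[0,1]^\Theta$, and (4) can be achieved for every prior on $\Theta$. By the minimax theorem, a single estimator errs by more than $r/2$ with probability at most $1/5$ on each member of $\Theta$. On each member of $K$, it errs by more than $3r/4$ with probability at most $1/4$. It remains to round its output to a rational point within $r/4$. □

*Proof of Theorem 3.1.* In part (ii), a large enough $C$ ensures that

$$\eta\le c_2\,\rho^3/(\sigma^2J^38^J),\tag{5}$$

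with the constant $c_2>0$ as small as we wish. Let $m$ be the least integer with $2^m\rho\ge7\sigma$. Transport the oldest record by one step and round it to a rational point within $\sigma/2$. By Markov's inequality and $\eta\le\sigma/2$, the result is within $7\sigma$ of the signal with probability at least $5/6$.

We now run stages $i=m-1,\dots,0$, each of which halves the error. Put $r=2^i\rho/6\le2\sigma$. Stage $i$ receives a point within $12r$ of the signal and must return one within $6r$. It uses $M=O(i+1)$ consecutive windows of the length $T$ given by Lemma 3.4, whose hypothesis follows from (5) when $b=8$. The total drift $MT\eta$ is at most $r$: it vanishes if $b=4$, and otherwise $MT\eta/r=O(c_2(i+1)8^{-i})$.

Transport the received point to the start of each window, where it is within $13r$ of the signal. Apply Lemma 3.4 there, and transport the result to the end of the stage. The windows use disjoint sets of records. Conditioned on the earlier stages, we thus obtain $M$ independent points, each within $2r$ of the signal with probability at least $3/4$. By Hoeffding's inequality, for a suitable $M$, more than half of them are that close except with probability $2^{-i}/12$.

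Following the median trick [16], return one of the points that is within $4r$ of more than half of them (or the first point if there is none). In the favorable case, such a point exists and is within $6r$ of the signal. All points passed between stages range over countable sets, so the procedure is measurable.

The total failure probability is at most $\frac16+\sum_{i\ge0}2^{-i}/12=\frac13$. The number of records used is

$$1+\sum_{0\le i<m}O\big((i+1)\,4^{-i}\Lambda\sigma^2/\rho^2\big)=O(\Lambda\sigma^2/\rho^2).\qquad\square$$

## IV. DYNAMIC PROGRAMMING

The factor 2 in Lemma 3.2 comes from a triangle inequality, and it determines the constants in both exponents of Theorem 3.1. We now build lineages that make the searcher pay this factor at every scale.

### A. The Model

A map $g:\mathbb{R}^d\to\mathbb{R}^d$ is *topical* if it preserves the coordinatewise order and satisfies $g(x+c\mathbf 1)=g(x)+c\mathbf 1$ for all real $c$. Such maps are nonexpansive in the sup norm [7]. They include max-plus systems and the undiscounted dynamic programming operators of control and zero-sum games [9], [10].

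In this section, the norm is the sup norm, the noise is $\mathcal N(0,\mathbb I)$, and every $\bar g_k$ is the same topical map $g$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all large enough $d$:*

*(i) For $\eta=0$, there is a topical map such that, for every $0<\rho\le2^{-\sqrt{\log d}}$,*
$$\mathbb{D}_\rho\ge c\,(\log d)^{-1/2}\;4^{\sqrt{\log d}}\big/\rho^2 .$$

*(ii) For every $0<\eta\le2^{-7\sqrt{\log d}}$, there is a topical map such that $\mathbb{D}_\rho=\infty$ whenever*
$$\rho\le c\,(\log d)^{-1/6}\;2^{\sqrt{(2/3)\log d}}\;\eta^{1/3}.$$

With $\sigma^2=2\ln2d$, Theorems 3.1 and 4.1 agree within a factor of $O(\log^3d)$ on the depth and $O(\log d)$ on the feasibility threshold.

### B. Building a Deep Lineage

*Parameters.* Again let $b=4$ for part (i) and $b=8$ for part (ii). This time, set

$$J=\big\lfloor\sqrt{2\log_bd}\,\big\rfloor-3\ge4,\qquad s=2J,\qquad\lambda=2-2/s .$$

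Fix $\alpha>0$ with $\alpha^2\le b^{-J}$. Let $\ell$ be the largest even integer not exceeding $4^J/(1600J\alpha^2)$. This quantity is at least 10, so

$$\ell\ge4^J/(3200J\alpha^2).\tag{6}$$

For levels $0,\dots,J$, define amplitudes, durations and label lengths by

$$\alpha_j=\alpha\lambda^{-j},\qquad\ell_j=\ell\,(b/4)^{J-j},\qquad n_0=1,\quad n_{j+1}=b^{J-j}n_j .$$

Bernoulli's inequality gives $\alpha_j\le2^{1-j}\alpha$. Together with $\alpha_j^2\le b^{-J}$, this implies

$$s\ell_j\alpha_j^2\le\frac{b^{J-j}}{200},\qquad s\ell_j\alpha_j^4\le\frac1{200},\qquad s\alpha_j^2\le1.\tag{7}$$

*Encoding a bit.* Given a *pad* $\omega\in\{1,\dots,s\}$, we encode a sign as an $s$-by-$s$ array:

$$V(+,\omega)=\mathbf 1_{\text{row }\omega}-\tfrac1s\mathbf 1,\qquad V(-,\omega)=\tfrac1s\mathbf 1-\mathbf 1_{\text{column }\omega}.$$

For either sign $\epsilon$, the array has mean zero when the pad is uniform. Yet every row meets every column, so opposite signs stay far apart. For all $\omega,\omega'$,

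$$\|V(+,\omega)-V(-,\omega')\|=\lambda,\qquad\|V(\epsilon,\omega)-V(\epsilon,\omega')\|\le1,\tag{8}$$

$$\langle V(\epsilon,\omega),V(\epsilon,\omega')\rangle=s\,\mathbf 1[\omega=\omega']-1.\tag{9}$$

By (8), changing the pad moves the array at most about half as far as changing the sign. This lets a nonexpansive map derive the pads from a key stored at about half the amplitude. That key is hidden by a fainter and longer one, and so on.

*The tree of keys.* We use a rooted tree whose leaves are at level $J$. A node $v$ at level $j$ has:

- a label $u_v\in\{\pm\}^{n_j}$;
- a *lifetime* $I_v$ of $\ell_j$ consecutive times;
- an amplitude $\alpha_v(k)\in[0,\alpha_j]$, which vanishes outside $I_v$.

The lifetime of the root is $\{0,\dots,\ell_0-1\}$. The lifetime of an internal node is partitioned into intervals $G_w$, one for each child $w$. We say that $w$ *guards* the times in $G_w$.

If $b=4$, the tree is a path. All lifetimes and guarded intervals equal $\{0,\dots,\ell-1\}$, and $\alpha_v(k)=\alpha_j$ on that interval.

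If $b=8$, each internal node has four children, which guard the four consecutive quarters of its lifetime. The lifetime of a child $w$ consists of $G_w$ and the $|G_w|$ times just before it (those with the next larger indices). Amplitudes grow gradually: if $I_v=\{p,\dots,p+\ell_j-1\}$, then

$$\alpha_v(k)=\alpha_j\min\{1,\ 2(p+\ell_j-k)/\ell_j\}\qquad(k\in I_v).$$

In both cases, a node has full amplitude at the times it guards, and the root has amplitude $\alpha$ at time 0.

*The signal.* Each bit of each label receives its own block of $s^2$ coordinates. Given the family $u=(u_v)$ of all labels, we define a vector $f_k(u)$. For $k\in I_v$, the block of bit $i$ of node $v$ is

$$\alpha_v(k)\,V(u_{v,i},\omega),$$

and for $k\notin I_v$ it is zero. If $v$ is a leaf, the pad is $\omega=1$. Otherwise $\omega=H_w(u_w,i,k)$, where $w$ is the child that guards $k$ and $H_w$ is a table with entries in $\{1,\dots,s\}$, to be chosen below.

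When $b=4$, we use this definition only for $k<\ell$, and we set $f_k=f_{\ell-1}$ for $k\ge\ell$.

**Lemma 4.2.** *Let $\eta_0=0$ if $b=4$, and $\eta_0=25600\,J\alpha^38^{-J}$ if $b=8$. For all tables, all $u,u'$ and all $k\ge0$,*
$$\|f_k(u)-f_k(u')\|\le\|f_{k+1}(u)-f_{k+1}(u')\|+\eta_0 .$$
*If the root labels differ, then $\|f_0(u)-f_0(u')\|=\lambda\alpha>\alpha$.*

*Proof.* We claim that, for all $k$ (with $k<\ell$ if $b=4$),

$$\|f_k(u)-f_k(u')\|=\lambda\max\{\alpha_v(k):u_v\ne u'_v\},\tag{10}$$

where the empty maximum is zero. Consider a block of a node $v$ at level $j$. If its two bits differ, the block contributes exactly $\lambda\alpha_v(k)$, by (8). If they agree, it contributes nothing unless $k$ is guarded by a child $w$ with $u_w\ne u'_w$. In that case it contributes at most $\alpha_j=\lambda\alpha_{j+1}=\lambda\alpha_w(k)$. This proves (10), and with it the second assertion.

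If $b=4$, the distance (10) does not depend on $k$. If $b=8$, then (6) gives

$$\lambda\big(\alpha_v(k)-\alpha_v(k+1)\big)\le\frac{4\alpha_j}{\ell_j}\le\frac{8\alpha}{2^J\ell}\le\eta_0.\qquad\square$$

### C. How Much Do the Records Reveal?

Choose the labels independently and uniformly. Let $O_v$ denote the records of the blocks of $v$ and of all its descendants, each block being observed during its node's lifetime.

**Lemma 4.3.** *The tables can be chosen so that no rule guesses the root label from $O_{\rm root}$ with probability $2/3$ or more.*

The proof rests on two facts. The first is that truly random pads hide a bit. Let $Q_v^\epsilon$ be the law of the records of one block of $v$ over $I_v$, when the bit is $\epsilon$ and the pads are independent and uniform. At a leaf, the pads remain equal to 1.

**Lemma 4.4.** *The laws $Q_v^+$ and $Q_v^-$ are within total variation $1/10$.*

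*Proof.* By Pinsker's inequality, it suffices to show that each has relative entropy at most $1/200$ with respect to pure noise. At a leaf, (9) and (7) bound this entropy by $s\ell_J\alpha_J^2\le1/200$.

At an internal node of level $j$, consider a single time with amplitude $\beta\le\alpha_j$. The $\chi^2$-divergence of the record from pure noise is $\mathbb{E}\,e^{\beta^2X}-1$, where $X$ is the inner product (9) for two independent uniform pads. This variable has mean zero and variance $s-1$, and $|\beta^2X|\le1$ by (7). Since $e^x\le1+x+x^2$ on $[-1,1]$, the divergence is at most $s\alpha_j^4$. Relative entropy is at most $\chi^2$ and adds up over the $\ell_j$ independent times, so (7) completes the proof. □

The second fact is that a long, partially exposed key can stand in for random pads. It is a form of soft covering [11], [19], which we prove for completeness.

**Lemma 4.5.** *Let $U$ be uniform in $\{\pm\}^n$. Let $S$ be obtained by sending its bits independently through a channel whose two output laws are within total variation $1/10$. Independently of these, let $(c_x)_{x\in\{\pm\}^n}$ be i.i.d. centered random vectors of constant squared Euclidean length $E\le n/200$. Set $Y=c_U+\xi$, where $\xi$ is an independent standard Gaussian, and let $\mu$ be the unconditional law of $Y$. Then*
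$$\mathbb{E}_c\,\mathrm{TV}\big(\mathrm{Law}(S,Y\mid c),\ \mathrm{Law}(S)\otimes\mu\big)\le e^{-n/4}.$$

*Proof.* Let $\phi$ be the density of $\xi$. Given $S$ and $c$, the density of $Y$ is $\sum_x\mathbb{P}[U=x\mid S]\,\phi(y-c_x)$. Over the choice of $c$, it has mean $\mu(y)$ and variance at most $\sum_x\mathbb{P}[U=x\mid S]^2\,\mathbb{E}\,\phi(y-c_x)^2$.

Jensen's inequality gives $\mu(y)\ge e^{-E/2}\phi(y)$, and $\int\phi(y-c_x)^2/\phi(y)\,dy=e^E$. The expected $\chi^2$-divergence from $\mu$ is therefore at most

$$e^{3E/2}\;\mathbb{E}\sum_x\mathbb{P}[U=x\mid S]^2 .$$

The last expectation factors over the bits. For a bit with posterior $(p,1-p)$, we have $p^2+(1-p)^2\le\max\{p,1-p\}$. The mean of this maximum is the best probability of guessing the bit, which is at most $0.55$. The expected divergence is thus at most $e^{3n/400}(0.55)^n\le e^{-n/2}$. The lemma follows from $\mathrm{TV}\le\sqrt{\chi^2}$ and concavity. □

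*Proof of Lemma 4.3.* Fill the tables $H$ with independent uniform entries. For a label $x$, let $Q_v(x)=\bigotimes_iQ_v^{x_i}$, and let $\bar Q_v$ be its average over $x$. With $w$ ranging over the proper descendants of $v$, and $|u_w|$ denoting the length of a label, put

$$P_v=\bigotimes_w\bar Q_w,\qquad\gamma_v=\sum_w e^{-|u_w|/4}.$$

We show by induction from the leaves that, for every $x$,

$$\mathbb{E}_H\,\mathrm{TV}\big(\mathrm{Law}(O_v\mid u_v=x,H),\ Q_v(x)\otimes P_v\big)\le\gamma_v.\tag{11}$$

At a leaf, the two laws are equal. Let $v$ be an internal node at level $j$. For each child $w$, let $Y_w$ be the records of the blocks of $v$ during $G_w$. Given $u_v=x$ and $H$, the pairs $(Y_w,O_w)$ are independent, so we may treat them separately and add up the errors.

Given $u_w$ as well, $Y_w$ is independent of $O_w$ and has the form $c_{u_w}+\xi$. Over the choice of $H_w$, the vectors $c_y$ for $y\in\{\pm\}^{n_{j+1}}$ are i.i.d. and centered. By (9) and (7), their squared length is

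$$n_j(s-1)\sum_{k\in G_w}\alpha_v(k)^2\le n_j\,s\ell_j\alpha_j^2\le n_{j+1}/200 .$$

By induction, replacing the conditional law of $O_w$ by $Q_w(u_w)\otimes P_w$ costs at most $\gamma_w$ in expected total variation. By Lemma 4.4, we can then apply Lemma 4.5 with $U=u_w$ and $S\sim Q_w(u_w)$. At a further cost of $e^{-n_{j+1}/4}$, the law of $(Y_w,O_w)$ becomes $\mu_w\otimes\bar Q_w\otimes P_w$, where $\mu_w$ is the law of $Y_w$ under independent uniform pads. The intervals $G_w$ partition $I_v$, so $\bigotimes_w\mu_w=Q_v(x)$. This proves (11).

There are at most $4^j$ nodes at level $j\ge1$, and $n_j\ge4^{J+j-1}\ge64\cdot4^j$. Hence $\gamma_{\rm root}<1/100$. Fix tables for which the two distances in (11) at the root sum to at most $1/50$. By Lemma 4.4, the two conditional laws of $O_{\rm root}$ are then within total variation $0.12$. No guess succeeds with probability above $0.56$. □

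### D. From Signals to a Single Map

The last ingredient is a variant of McShane's extension formula [15]. For $x\in\mathbb{R}^m$ with $2m\le d$, write $x^*=(x,-x,0,\dots,0)\in\mathbb{R}^d$.

**Lemma 4.6.** *Let $(x_p,y_p)$ be a nonempty family of pairs of points in $\mathbb{R}^m$ such that $\|y_p-y_q\|\le\|x_p-x_q\|+\eta$ for all $p,q$. Then some topical map $g$ satisfies $\|g(x_p^*)-y_p^*\|\le\eta$ for all $p$.*

*Proof.* Define the min-max operator

$$g(z)_i=\inf_p\big\{(y_p^*)_i+\operatorname{top}(z-x_p^*)\big\}.$$

At $z=x_q^*$, the term $p=q$ equals $(y_q^*)_i$. Every term equals $(y_p^*)_i+\|x_q-x_p\|$, which is at least $(y_q^*)_i-\eta$. This gives the stated bound. Each term is 1-Lipschitz in $z$, so the infimum is finite everywhere. Each term preserves order and commutes with the addition of constants, so $g$ is topical. □

*Proof of Theorem 4.1.* We add at most two coordinates to $f_k(u)$ and then apply the star map. There are at most $2\cdot4^Jn_J$ blocks, and $n_J=b^{J(J+1)/2}$. The dimension needed is therefore at most

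$$2\,(2s^24^Jn_J+2)\le20J^2\,4^J\,b^{J(J+1)/2}\le b^{(J+3)^2/2}\le d .$$

(i) For each integer $h\ge J$, let $f^h$ be the construction with $b=4$, $\alpha=2^{-h}$, and the tables of Lemma 4.3. Set

$$z_k^h(u)=\big(2h,\,2k,\,f_k^h(u)\big).$$

The pairs $(z_{k+1}^h(u),z_k^h(u))$ satisfy the hypothesis of Lemma 4.6 with $\eta=0$. For two pairs with the same $(h,k)$, this is Lemma 4.2. Otherwise both distances equal $2\max\{|h-h'|,|k-k'|\}$, because the entries of $f^h_k(u)$ lie in $[-1,1]$. We obtain one topical map for which all the sequences $a_k=z_k^h(u)^*$ are exact orbits.

Given $\rho\le2^{-\sqrt{\log d}}\le2^{-J-3}$, choose $h\ge J$ so that $2\rho\le\alpha<4\rho$, and draw $u$ uniformly. By Lemma 4.2, any point within $\rho$ of $a_0$ determines the root label. The records at times $0,\dots,\ell-1$ consist of $O_{\rm root}$ and of independent data whose law does not depend on $u$. By Lemma 4.3, no estimator based on them succeeds with probability $2/3$ for every $u$. By (6),

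$$\mathbb{D}_\rho\ge\ell\ge\frac{4^J}{51200\,J\rho^2},$$

which is the desired bound because $J>\sqrt{\log d}-4$.

(ii) Take $b=8$ and $\alpha=2^J\big(\eta/(25600J)\big)^{1/3}$, so that $\eta_0=\eta$. Since $\eta\le2^{-7\sqrt{\log d}}\le2^{-15J/2}$, the requirement $\alpha^2\le8^{-J}$ is met. Use the tables of Lemma 4.3 and set $z_k(u)=(2k,f_k(u))$. As above, Lemmas 4.2 and 4.6 yield a topical map for which every sequence $a_k=z_k(u)^*$ is an $\eta$-orbit.

Each block is now zero outside its lifetime. Hence the entire history says no more about $u$ than $O_{\rm root}$ does. By Lemmas 4.2 and 4.3, no depth suffices when $\rho\le\alpha/2$. The claim follows from $J>\sqrt{(2/3)\log d}-4$. □

## V. CONCLUSIONS

History corrects errors without contraction in every norm. Its worst-case overhead is $4^{\sqrt{\log d}}$, up to polylogarithmic factors, and achieving it requires estimators beyond (1).

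Three questions remain open. Our estimator comes from a minimax argument, and we do not know whether it can be made computationally efficient. Our lower bounds require $\rho$ or $\eta$ to lie below a threshold of order $d^{-o(1)}$, so the depth at constant accuracy is not settled. Finally, Theorem 3.1 covers the $\ell_1$-norm used for iterated learning in [5], but we do not know whether it is tight there.

## REFERENCES

[1] Barve, R.D., Long, P.M. *On the complexity of learning from drifting distributions*, Information and Computation 138 (1997), 170–193.

[2] Bennett, C.H., Brassard, G., Crépeau, C., Maurer, U.M. *Generalized privacy amplification*, IEEE Trans. Information Theory 41 (1995), 1915–1923.

[3] Bravo, M., Cominetti, R. *Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds*, arXiv:2208.04193.

[4] Bravo, M., Contreras, J.P. *Stochastic Halpern iteration in normed spaces and applications to reinforcement learning*, arXiv:2403.12338.

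[5] Chazelle, B., Karntikoon, K. *Genealogical searching*, Proc. 64th IEEE Conference on Decision and Control, 2025.

[6] Cover, T.M., Thomas, J.A. Elements of Information Theory, Wiley, 2nd ed., 2006.

[7] Crandall, M.G., Tartar, L. *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc. 78 (1980), 385–390.

[8] Diakonikolas, J. *Solving stochastic fixed-point equations with high probability*, arXiv:2607.09097.

[9] Gaubert, S., Gunawardena, J. *The Perron-Frobenius theorem for homogeneous, monotone functions*, Trans. Amer. Math. Soc. 356 (2004), 4931–4950.

[10] Gunawardena, J. *Min-max functions*, Discrete Event Dynamic Systems 4 (1994), 377–407.

[11] Hayashi, M. *General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel*, IEEE Trans. Information Theory 52 (2006), 1562–1575.

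[12] Lalley, S.P., Nobel, A.B. *Denoising deterministic time series*, Dynamics of Partial Differential Equations 3 (2006), 259–279.

[13] Lepski, O., Nemirovski, A., Spokoiny, V. *On estimation of the $L_r$ norm of a regression function*, Probability Theory and Related Fields 113 (1999), 221–253.

[14] McGoff, K., Nobel, A.B. *Empirical risk minimization and complexity of dynamical models*, arXiv:1611.06173.

[15] McShane, E.J. *Extension of range of functions*, Bull. Amer. Math. Soc. 40 (1934), 837–842.

[16] Nemirovski, A.S., Yudin, D.B. Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] Russo, D., Van Roy, B. *Satisficing in time-sensitive bandit learning*, arXiv:1803.02855.

[18] Thrun, S., Schwartz, A. *Issues in using function approximation for reinforcement learning*, Proc. Connectionist Models Summer School, 1993.

[19] Wyner, A.D. *The common information of two dependent random variables*, IEEE Trans. Information Theory 21 (1975), 163–179.

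[20] Zakai, M., Ziv, J. *Lower and upper bounds on the optimal filtering error of certain diffusion processes*, IEEE Trans. Information Theory 18 (1972), 325–331.
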